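# A short proof of strong convergence for golden ratio-based algorithms with perturbations for split feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ahmad, Kumam and Seangwattana gave two strong convergence theorems for perturbed golden ratio-based algorithms for the split feasibility problem in real Hilbert spaces. We prove both by one short argument. As in their work, the problem is consistent, its sets are sublevel sets of convex functions with subgradients bounded on bounded sets, the step length parameters satisfy $\rho\varepsilon<1$, and the regularization parameters satisfy $\beta_n\to0$ and $\sum\beta_n=\infty$. Convergence to the minimum-norm solution follows from a single descent inequality. We need no preliminary proof of boundedness, no auxiliary lemma on real sequences, and no separation of even and odd iterates. The argument also allows arbitrary averaging weights in $[0,\xi]$, where $\xi<1$, and perturbations of sizes $o(\sqrt{\beta_n})$ and $o(\beta_n)$ in the first and second projections, respectively.

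**Keywords:** Split feasibility problem; golden ratio algorithm; perturbations; minimum-norm solution; strong convergence

**AMS 2020 Classification:** 47J25; 65K15

## 1 Introduction

Consider a bounded linear operator $\mathcal B:\mathcal H_1\to\mathcal H_2$ between real Hilbert spaces, and nonempty closed convex sets $\mathcal C\subseteq\mathcal H_1$ and $\mathcal Q\subseteq\mathcal H_2$. The split feasibility problem, which goes back to Censor and Elfving [1], asks for

$$u\in\mathcal C\quad\text{with}\quad \mathcal Bu\in\mathcal Q. \tag{1}$$

Byrne [2] approached it by the $\mathcal{CQ}$ iteration

$$u_{n+1}=P_{\mathcal C}\big(u_n-\tau\mathcal B^*(I-P_{\mathcal Q})\mathcal Bu_n\big),\qquad 0<\tau<2/\|\mathcal B\|^2, \tag{2}$$

where $P$ denotes the metric projection. To make the projections explicit, Yang [3] took

$$\mathcal C=\{u:c(u)\le0\},\qquad \mathcal Q=\{y:q(y)\le0\} \tag{3}$$

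with $c$ and $q$ convex, and replaced these sets at step $n$ by

$$\mathcal C_n=\{u:c(u_n)\le\langle\phi_n,u_n-u\rangle\},\qquad \mathcal Q_n=\{y:q(\mathcal Bu_n)\le\langle\varphi_n,\mathcal Bu_n-y\rangle\}, \tag{4}$$

where $\phi_n\in\partial c(u_n)$ and $\varphi_n\in\partial q(\mathcal Bu_n)$. Qu and Xiu [4] avoided the use of $\|\mathcal B\|$ by combining a line search with an extragradient step of Korpelevich's type [5]. Dong et al. [6] used a nonincreasing adaptive step length instead of a line search. For variational inequalities, Malitsky [7] introduced the golden ratio averaging

$$v_n=(1-\xi)u_n+\xi v_{n-1},\qquad \xi=\frac{2}{1+\sqrt5},$$

and Zhang and Chu [8] applied it at every second step.

Ahmad, Kumam and Seangwattana [9] combined these devices with perturbations and a shrinking factor $1-\beta_n$, allowing any $\xi\in[0,1)$. Their Theorem 1 states that the resulting beyond the golden ratio algorithm with perturbations (BGRAP) converges strongly to the minimum-norm solution of (1), under hypotheses recalled in Sections 3 and 4. Their Theorem 2 is the analogue for the alternating version (BAGRAP). Their proof first bounds the iterates, then derives a second recursion and applies a lemma of He and Yang [10]. For BAGRAP, these stages are repeated on the even iterates.

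The factor $1-\beta_n$ makes these methods relatives of Halpern's iteration [11]. Aoyama et al. [12] and Khatibzadeh and Mohebbi [13] proved general theorems for Halpern iterations of strongly quasi-nonexpansive sequences of mappings, and Aoyama [14] used results of this kind to simplify other convergence proofs. The argument closest to ours is the short proof of [13, Theorem 2.3]. It treats an iteration without perturbations or memory. It too begins with boundedness, and it ends with a lemma of Saejung and Yotkaew [15] on real sequences.

Our proof dispenses with both of these stages. The usual arguments keep a contraction factor $1-\beta_n$ in order to apply a sequence lemma. We spend that factor on absorbing a perturbation, and keep the residuals and the norm of the projected point together in one quantity $D_n$. This gives

$$a_{n+1}\le a_n-(1-\xi_{n+1})\beta_nD_n,$$

where $a_n$ is an average of two squared distances to the minimum-norm solution and $\xi_n$ is the averaging weight. Along a subsequence, the single condition $\limsup D_n\le0$ supplies boundedness, feasibility and minimality of the norm at once. Consequently $a_n$ eventually falls by a fixed multiple of $\beta_n$ as long as it stays above a given positive level, and so it tends to zero. The weights may vary with $n$, so BGRAP and BAGRAP are covered together.

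The contribution is this arrangement of the proof, and the ingredients are known. The projection estimate is Korpelevich's computation [5], also used in [9]. The feasibility argument is that of [3]. Identifying the limit by comparing norms is classical in Tikhonov regularization, and [13] does so through the same convexity identity that we use. Arguing by descent above a fixed level is also an old device, in the spirit of Yamada and Ogura [16]. A related scalar criterion appears in Barros et al. [17, Lemma 3.1]. No convergence theorem or lemma from these papers is assumed below.

Section 2 lists the Hilbert space facts that we need. Section 3 contains the whole convergence proof. Section 4 specializes it to the algorithms of [9], and Section 5 concludes.

## 2 Preliminaries

We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence. The following facts about a real Hilbert space are standard [18]. For all $x,y$ and $\alpha\in[0,1]$,

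$$\|(1-\alpha)x+\alpha y\|^2=(1-\alpha)\|x\|^2+\alpha\|y\|^2-\alpha(1-\alpha)\|x-y\|^2. \tag{5}$$

If $K$ is nonempty, closed and convex, then $P_K0$ is its unique point of least norm, $I-P_K$ is nonexpansive, and

$$\langle x-P_Kx,\;y-P_Kx\rangle\le0\qquad\text{for all }y\in K. \tag{6}$$

For $p=P_K(v+w)$ and $y\in K$, expanding the squares shows that (6) can be written as

$$\|p-y\|^2\le\|v-y\|^2-\|v-p\|^2+2\langle w,p-y\rangle. \tag{7}$$

Finally, every bounded sequence has a weakly convergent subsequence, and the norm is weakly lower semicontinuous.

## 3 Golden ratio-based algorithm with variable weights and perturbations

Let $\mathcal C,\mathcal Q,\mathcal C_n,\mathcal Q_n$ be given by (3) and (4). Put $g_n(u)=\frac12\|(I-P_{\mathcal Q_n})\mathcal Bu\|^2$, so that $\nabla g_n=\mathcal B^*(I-P_{\mathcal Q_n})\mathcal B$. Our standing hypotheses are those of [9, Assumption 1].

**Assumption 1**

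- (A1) The solution set $\Omega$ of (1) is nonempty.
- (A2) The functions $c:\mathcal H_1\to\mathbb R$ and $q:\mathcal H_2\to\mathbb R$ are convex and weakly lower semicontinuous.
- (A3) The subdifferentials $\partial c$ and $\partial q$ are nonempty at every point and bounded on bounded sets.
- (A4) The parameters satisfy $\tau_1,\varepsilon,\rho>0$, $\rho\varepsilon<1$, $\xi\in[0,1)$, $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum_n\beta_n=\infty$.

The subgradient inequality gives $\mathcal C\subseteq\mathcal C_n$ and $\mathcal Q\subseteq\mathcal Q_n$. Thus $\mathcal C_n$, $\mathcal Q_n$ and $\Omega$ are nonempty, closed and convex. Throughout, $z=P_\Omega0$.

---

**Algorithm 1**

**Initialization:** Fix $u_1,v_0\in\mathcal H_1$ and any weights $\xi_n\in[0,\xi]$. For $n=1,2,\dots$, carry out the following steps, where $e_{1,n},e_{2,n}\in\mathcal H_1$ are perturbations.

**Step 1.** $v_n=(1-\xi_n)u_n+\xi_nv_{n-1}$.

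**Step 2.** $h_n=P_{\mathcal C_n}\big(v_n-\rho\tau_n\nabla g_n(v_n)+e_{1,n}\big)$.

**Step 3.** $m_n=P_{\mathcal C_n}\big(v_n-\rho\tau_n\nabla g_n(h_n)+e_{2,n}\big)$, $\quad u_{n+1}=(1-\beta_n)m_n$, and

$$\tau_{n+1}=\begin{cases}\min\left\{\dfrac{\varepsilon\|v_n-h_n\|}{\|\nabla g_n(v_n)-\nabla g_n(h_n)\|},\ \tau_n\right\},&\text{if }\nabla g_n(v_n)\ne\nabla g_n(h_n),\\[2mm] \tau_n,&\text{otherwise.}\end{cases} \tag{8}$$

---

**Assumption 2** The perturbations satisfy $\|e_{1,n}\|^2/\beta_n\to0$ and $\|e_{2,n}\|/\beta_n\to0$. They may depend on the iterates in any way.

**Remark 1** BGRAP is the case $\xi_n=\xi$. BAGRAP is the case in which $\xi_n=\xi$ for odd $n$ and $\xi_n=0$ for even $n$.

We start with the usual observation about the step lengths (compare [9, Lemma 3]).

**Lemma 1** *Under Assumption 1, there are $\kappa\in(0,1-\xi]$ and $n_0\geq1$ such that $\kappa<\frac12$ and, for all $n\ge n_0$,*

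$$2\rho\tau_n\ge\kappa,\qquad \rho\tau_n\|\nabla g_n(v_n)-\nabla g_n(h_n)\|\le(1-2\kappa)\|v_n-h_n\|. \tag{9}$$

**Proof** Every $\nabla g_n$ is Lipschitz with constant $L=1+\|\mathcal B\|^2$. By (8), $\{\tau_n\}$ is nonincreasing and bounded below by $\min\{\tau_1,\varepsilon/L\}$, so it has a limit $\tau>0$. Take $\kappa=\min\{1-\xi,\,2\rho\tau,\,(1-\rho\varepsilon)/3\}$. By (8) again,

$$\rho\tau_n\|\nabla g_n(v_n)-\nabla g_n(h_n)\|\le\frac{\rho\varepsilon\tau_n}{\tau_{n+1}}\|v_n-h_n\|,$$

and the coefficient on the right tends to $\rho\varepsilon<1-2\kappa$. ∎

To state the descent inequality, put $r_n=(I-P_{\mathcal Q_n})\mathcal Bh_n$ and

$$\begin{aligned}
a_n&=(1-\xi_n)\|u_n-z\|^2+\xi_n\|v_{n-1}-z\|^2,\\
R_n&=\|u_n-v_n\|^2+\|v_n-h_n\|^2+\|h_n-m_n\|^2+\|r_n\|^2,\\
\eta_n&=\frac{\|e_{1,n}\|^2}{\kappa\beta_n}+\frac{\|e_{2,n}\|^2}{\beta_n^2}.
\end{aligned}$$

Assumption 2 says exactly that $\eta_n\to0$.

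**Lemma 2** *Under Assumption 1, for all $n\ge n_0$,*

$$a_{n+1}\le a_n-(1-\xi_{n+1})\beta_nD_n,\quad\text{where}\quad D_n=\frac{\kappa R_n}{\beta_n}+(1-\beta_n)\|m_n\|^2-\|z\|^2-\eta_n. \tag{10}$$

**Proof** Write $F=\rho\tau_n\nabla g_n$. Since $z,m_n\in\mathcal C_n$, we may apply (7) with $v=v_n$ to $(p,y)=(m_n,z)$ and to $(p,y)=(h_n,m_n)$. The sum of the two inequalities is

$$\begin{aligned}
\|m_n-z\|^2\le{}&\|v_n-z\|^2-\|v_n-h_n\|^2-\|h_n-m_n\|^2\\
&-2\langle Fh_n,h_n-z\rangle+2\langle Fh_n-Fv_n,h_n-m_n\rangle\\
&+2\langle e_{1,n},h_n-m_n\rangle+2\langle e_{2,n},m_n-z\rangle.
\end{aligned}$$

As $\mathcal Bz\in\mathcal Q_n$, (6) gives $\langle\nabla g_n(h_n),h_n-z\rangle=\langle r_n,\mathcal Bh_n-\mathcal Bz\rangle\ge\|r_n\|^2$. Together with (9) and the inequality $2\langle x,y\rangle\le\|x\|^2/s+s\|y\|^2$ for $s>0$, this bounds the four inner products:

$$\begin{aligned}
-2\langle Fh_n,h_n-z\rangle&\le-\kappa\|r_n\|^2,\\
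2\langle Fh_n-Fv_n,h_n-m_n\rangle&\le(1-2\kappa)\big(\|v_n-h_n\|^2+\|h_n-m_n\|^2\big),\\
2\langle e_{1,n},h_n-m_n\rangle&\le\|e_{1,n}\|^2/\kappa+\kappa\|h_n-m_n\|^2,\\
2\langle e_{2,n},m_n-z\rangle&\le\|e_{2,n}\|^2/\beta_n+\beta_n\|m_n-z\|^2.
\end{aligned}$$

Hence

$$(1-\beta_n)\|m_n-z\|^2\le\|v_n-z\|^2-\kappa\big(R_n-\|u_n-v_n\|^2\big)+\beta_n\eta_n.$$

Applying (5) to $u_{n+1}-z=(1-\beta_n)(m_n-z)+\beta_n(-z)$, we obtain

$$\begin{aligned}
\|u_{n+1}-z\|^2&=(1-\beta_n)\|m_n-z\|^2+\beta_n\|z\|^2-\beta_n(1-\beta_n)\|m_n\|^2\\
&\le\|v_n-z\|^2+\kappa\|u_n-v_n\|^2-\beta_nD_n.
\end{aligned} \tag{11}$$

Next, $u_n-v_n=\xi_n(u_n-v_{n-1})$ and $\kappa\xi_n^2\le\xi_n(1-\xi_n)$. So (5), applied to Step 1, gives

$$\|v_n-z\|^2+\kappa\|u_n-v_n\|^2\le\|v_n-z\|^2+\xi_n(1-\xi_n)\|u_n-v_{n-1}\|^2=a_n. \tag{12}$$

By (11) and (12), $\|u_{n+1}-z\|^2\le a_n-\beta_nD_n$ and $\|v_n-z\|^2\le a_n$. Averaging these with weights $1-\xi_{n+1}$ and $\xi_{n+1}$ gives (10). ∎

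**Theorem 1** *Under Assumptions 1 and 2, the sequence $\{u_n\}$ of Algorithm 1 converges strongly to the minimum-norm solution $z=P_\Omega0$ of problem (1).*

**Proof** Fix $t>0$. We claim that there is an integer $N\ge n_0$ such that

$$n\ge N\ \text{ and }\ a_{n+1}>t\quad\Longrightarrow\quad D_n\ge1/N. \tag{13}$$

Otherwise there is a subsequence on which $a_{n+1}>t$ and $\limsup D_n\le0$. In proving the claim, we take all limits along this subsequence. Since $\eta_n\to0$,

$$\limsup\left(\frac{\kappa R_n}{\beta_n}+(1-\beta_n)\|m_n\|^2\right)\le\|z\|^2.$$

Both summands are nonnegative and $\beta_n\to0$, so

$$R_n\to0\qquad\text{and}\qquad\limsup\|m_n\|\le\|z\|. \tag{14}$$

Passing to a further subsequence, assume that $m_n\rightharpoonup u^*$. By (14), the mutual distances of $u_n,v_n,h_n,m_n$ tend to zero, and $r_n\to0$. In particular, $u_n\rightharpoonup u^*$ and $\mathcal Bu_n\rightharpoonup\mathcal Bu^*$, and by (A3) the subgradients $\phi_n,\varphi_n$ are bounded along the subsequence. Since $m_n\in\mathcal C_n$ and $\mathcal Bh_n-r_n\in\mathcal Q_n$, definition (4) gives

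$$c(u_n)\le\langle\phi_n,u_n-m_n\rangle\to0,\qquad q(\mathcal Bu_n)\le\langle\varphi_n,\mathcal B(u_n-h_n)+r_n\rangle\to0. \tag{15}$$

Thus $u^*\in\Omega$ by (A2). Moreover, $\|u^*\|\le\|z\|$ by (14), so $u^*=z$. Using (14) once more,

$$\limsup\|m_n-z\|^2=\limsup\|m_n\|^2-\|z\|^2\le0.$$

Therefore $m_n\to z$, whence $v_n\to z$ and $u_{n+1}=(1-\beta_n)m_n\to z$. This gives $a_{n+1}\to0$, contradicting $a_{n+1}>t$. The claim is proved.

Put $\gamma=(1-\xi)/N$. By (10) and (13), $a_{n+1}\le\max\{t,\,a_n-\gamma\beta_n\}$ for every $n\ge N$. By induction,

$$a_{n+1}\le\max\Big\{t,\ a_N-\gamma\sum_{k=N}^n\beta_k\Big\},$$

and the right-hand side equals $t$ for all large $n$, because $\sum\beta_k=\infty$. As $t>0$ was arbitrary, $a_n\to0$. Finally, $(1-\xi)\|u_n-z\|^2\le a_n$, so $u_n\to z$. ∎

**Remark 2** The sets (4) are built at $u_n$, as in [9, Eq. (5)], whereas the projection steps start from $v_n$. This is why $R_n$ includes $\|u_n-v_n\|^2$. Theorem 1 also holds if the sets are built at $v_n$: replace $u_n$ by $v_n$ in (15).

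**Remark 3** The condition $\|e_{2,n}\|=o(\beta_n)$ cannot be relaxed to $O(\beta_n)$. Take $\mathcal H_1=\mathcal H_2=\mathbb R$, $\mathcal B=I$ and $c=q\equiv-1$, so that $z=0$. With $u_1=v_0=1$, $e_{1,n}=0$ and $e_{2,n}=\beta_n/(1-\beta_n)$, we get $u_n=1$ for all $n$.

## 4 Golden ratio, alternating and multi-step inertial algorithms

We first recover Theorems 1 and 2 of [9]. The perturbation $e_{i,n}$ is written $e_i(v_n)$ there.

**Corollary 1** *Suppose that Assumption 1 holds and that $\|e_{i,n}\|=o(\beta_n)$ for $i=1,2$. Then the sequences $\{u_n\}$ of BGRAP and BAGRAP converge strongly to $P_\Omega0$.*

**Proof** Assumption 2 holds, so Theorem 1 applies with the weights of Remark 1. ∎

**Remark 4** Assumptions 2 and 4 of [9] require $\|e_{i,n}\|=o(\delta_n)$ and $\|e_{i,n}\|=o(\mu_n)$, respectively, where

$$\delta_n=\frac{(1-\xi)\beta_n}{\nu}\quad(\nu\ge1\text{ fixed}),\qquad \mu_n=\frac{3(1-\xi)\beta_n}{4}.$$

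Each requirement is equivalent to $\|e_{i,n}\|=o(\beta_n)$. Thus Corollary 1 contains both theorems in full. The further bounds $\|e_{2,n}\|<\delta_n/(1-\delta_n)$ and $\|e_{2,n}\|<\mu_n/(3(1-\mu_n))$ imposed there are not needed.

**Remark 5** The remaining four algorithms of [9] are particular choices of the perturbations, as its authors observe. We recall the verification. In both cases below, Assumption 1 is in force and $S_n\subseteq\{0,\dots,n-1\}$.

(i) The general multi-step inertial methods [9, Algorithms 4 and 7] take

$$e_{1,n}=\sum_{k\in S_n}\vartheta_{n,k}(v_{n-k}-v_{n-k-1}),\qquad e_{2,n}=\sum_{k\in S_n}\zeta_{n,k}(v_{n-k}-v_{n-k-1}).$$

The coefficients are capped so that the $k$th summands have norms at most $\varsigma_{n,k}$ and $\sigma_{n,k}$, where $\sum_{k\in S_n}(\varsigma_{n,k}+\sigma_{n,k})=o(\beta_n)$. Corollary 1 applies by the triangle inequality.

(ii) The three-term conjugate gradient-like methods [9, Algorithms 5 and 8] take the same $e_{2,n}$ and

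$$e_{1,n}=\lambda\left(\frac{\lambda_nd_n}{\max\{\|d_n\|,\sigma\}}-\varsigma_n^{(2)}x_n\right).$$

Here $d_n$ is the previous direction, $\lambda,\sigma>0$ are fixed, $\{x_n\}$ is bounded, and $\lambda_n,\varsigma_n^{(2)}\ge0$ are $o(\beta_n)$. Then $\|e_{1,n}\|\le\lambda(\lambda_n+\varsigma_n^{(2)}\|x_n\|)=o(\beta_n)$, and Corollary 1 applies again.

## 5 Conclusion

Both convergence theorems of [9] follow from the descent inequality (10), one weak compactness argument and the divergence of $\sum\beta_n$. Boundedness is needed only along one subsequence, where it can be read off from the definition of $D_n$. Under Assumption 1, the same proof covers every sequence of weights in $[0,\xi]$ and all perturbations with $\|e_{1,n}\|=o(\sqrt{\beta_n})$ and $\|e_{2,n}\|=o(\beta_n)$. The argument is qualitative and gives no rate of convergence.
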